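# The Price of Guiding the Recommender: Minimax Regret of Gradient-Coverage Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026) propose that a content promoter bid for predicted clicks plus *gradient coverage*, a Gaussian-kernel facility-location score over $n$ validation gradients in $\mathbb R^d$. They state a regret bound of order $\sqrt T$ over $T$ first-price auctions. We determine the best regret possible for this objective.

Assume i.i.d. impressions, bounded gradients, a fixed bandwidth and objective weight, a budget $\rho T$ with fixed $\rho\le 1/8$, and a maximum bid that always wins. Let every possible label have probability at least $p$, and let $1/p\le n\le T$. Then the minimax regret against the hindsight optimum is
$$\Theta\big(\sqrt T+n^{d/(d+2)}\,p^{-2/(d+2)}\big),$$
with constants independent of $d,n,p,T$. For $n=T$ and constant $p$, regret $O(\sqrt T)$ is therefore possible exactly when $d\le2$, and regret is linear once $d\ge\log T$. The lower bound holds for bidders that know the distribution. The matching bidder knows neither the distribution nor any label.

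We also show that, for $n=T$, the confidence-gated gradient estimate of Liu et al. forces linear regret already for $d=1$. Finally, when gradients are visible but arbitrary, the second term becomes $n^{(d+1)/(d+3)}$.

## 1 Introduction

Paid promotion gives a creator two things: clicks now, and training data that shapes later recommendations. Liu et al. [1] value both. They add to the predicted clicks a score that measures how well the loss gradients of the purchased impressions cover those of a validation set. Their bidder prices each impression by its marginal gain and paces the budget with a dual variable. Their Theorem 3 states that, when the budget is spent, regret is of order $\sqrt T$. Neither the size $n$ of the validation set nor the dimension $d$ appears in the bound.

Existing theory does not say whether such a guarantee is possible. For additive values, $\sqrt T$ is the right order [2, 3]. For arbitrary coverage functions in random order, every online algorithm can lose a constant fraction of the optimum [4]. Gradient coverage lies between these cases, because it is a coverage function with Euclidean structure. Finding its regret raises three difficulties.

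The first is geometric. Buying one impression in each cell of a grid of width $h$ leaves a coverage error of order $h$. The optimal rate requires error $h^2$ from about as many purchases.

The second is that purchases are irrevocable. A bidder that buys every impression better than all earlier ones pays for logarithmically many records, whereas the hindsight optimum pays only for the last.

The third is that a gradient depends on a label that is unknown at bid time. The less likely label may be the useful one.

We resolve all three and obtain matching bounds. Under the assumptions of Section 2 (bounded gradients, fixed bandwidth, linear budget, a bid that surely wins, and $1/p\le n\le T$), our contributions are the following.

- **Lower Bound.** On i.i.d. impressions, every bidder can be forced to regret $\Omega(\sqrt T+n^{d/(d+2)}p^{-2/(d+2)})$, even if it knows the distribution (Theorem 1).
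- **Algorithm Design.** A bidder that never looks at a label attains this rate under a hard budget. It loses no logarithmic factor and no factor depending on $d$ (Theorem 2).
- **Missing Labels.** Every bidder that sees gradients only through the confidence gate of [1] has regret $\Omega(n)$ on a one-dimensional instance where $O(\sqrt T)$ is attainable (Theorem 3).
- **Non-Stationarity.** Suppose labels are visible and gradients are arbitrary, while click values and prices remain i.i.d. Then the minimax regret is $\Theta(\sqrt T+n^{(d+1)/(d+3)})$, which is the i.i.d. rate in dimension $d+1$ (Theorem 4).

## 2 Preliminaries

### 2.1 Content Promotion Model

**System Model.** Gradients have bounded norm, as in [1, Theorem 1]. After rescaling the bandwidth $\lambda$, they lie in the unit ball $\mathbb B\subset\mathbb R^d$. The validation gradients form a known multiset $D$ of $n$ points of $\mathbb B$.

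In round $t=1,\dots,T$ the bidder sees the *type* of an impression, which consists of:

- a predicted click value $v_t\in[0,1]$;
- a nondecreasing, right-continuous win curve $W_t:[0,1]\to[0,1]$ with $W_t(1)=1$;
- one or two *candidate* gradients in $\mathbb B$, one for each possible label.

One candidate is the true gradient $g_t$. Given the type, each candidate is true with probability at least $p$, where $p\in(0,1/2]\cup\{1\}$. The case $p=1$ means that the gradient is visible at bid time. Except in Section 4.4, the pairs (type, true gradient) are i.i.d.

A bid $b\in[0,1]$ wins with probability $W_t(b)$, using fresh randomness, and then pays $b$. Total payments may not exceed $B=\rho T$. An impression has *posted price* $\pi$ if $W_t(b)=\mathbf 1[b\ge\pi]$.

**Problem Formulation.** For a set $S$ of won impressions, let
$$U(S)=\sum_{x\in D}\max_{t\in S}e^{-\lambda\|x-g_t\|^2},\qquad V(S)=\sum_{t\in S}v_t,$$
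with $U(\emptyset)=0$. The objective of [1] is $(1-\beta)U+\beta V$. We fix $\beta\in(0,1)$, divide by $\beta$, and write
$$F=\omega U+V,\qquad \omega=(1-\beta)/\beta .$$

A *clairvoyant* bidder knows all types and true gradients in advance, and faces the same auctions and budget. Let $\mathrm{OPT}$ be the supremum of its expected objective. With posted prices, this is the expected value of the best affordable set in hindsight. The *regret* of a bidder is $\mathrm{OPT}-\mathbb E F(S)$.

Throughout, $\omega>0$, $\lambda>0$ and $\rho\in(0,1/8]$ are fixed. The positive constants $c,C,T_0$, and those hidden in asymptotic notation, depend only on these three numbers. We always assume
$$T\ge T_0,\qquad d\ge1,\qquad 1/p\le n\le T,$$
and we put
$$R=n^{d/(d+2)}p^{-2/(d+2)}=n\,(pn)^{-2/(d+2)}\le n .$$

### 2.2 The Dilemma of Marginal Gains

The regret proof in [1] applies weak duality to the marginal gains $\Delta_t$ as if they were fixed numbers. However, $\Delta_t$ depends on the set already won, and so differs between the bidder and the optimum.

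Consider an expensive impression that covers a new region of gradient space. It has a large marginal gain now. It is wasted if a cheap impression with the same gradient arrives later, and it is needed if none does. Our lower bound packs as many copies of this dilemma into $\mathbb B$ as the kernel can tell apart.

## 3 Methods

Our bidder has two components. A *scout* buys at most $M$ impressions for coverage (Sections 3.1 and 3.2). A *pacer* spends the rest of the budget on clicks (Section 3.3).

### 3.1 Surrogate Distance

For $0<h\le1$, let $q$ round each coordinate to a nearest multiple of $2h/\sqrt d$, so that $\|z-q(z)\|\le h$. Define the score of $z$ for $x$ by
$$
\begin{aligned}
s^h_x(z)&=\|x-z\|^2+2\langle x-q(x),\,z-q(z)\rangle\\
&=\|x\|^2+\|z\|^2-2\langle q(x),z\rangle-2\langle x-q(x),\,q(z)\rangle .
\end{aligned}\tag{1}
$$
By the first line, the score is within $2h^2$ of the squared distance. By the second, the order of two points in the same grid cell depends on $x$ only through $q(x)$. Together these properties limit the number of points that can be best for some $x$.

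Each candidate receives an independent uniform tag in $[0,1]$. The *$(x,h)$-order* sorts candidates by increasing $s^h_x$ and breaks ties by tag.

### 3.2 Label-Free Scouting

Given an integer $M\ge1$, set
$$h_0=360\Big(\frac{14000}{pM}\Big)^{1/d},\qquad h_j=2^{j/4}h_0,\qquad r_j=\lceil 2j/p\rceil .$$
The *levels* are the integers $j\ge1$ with $h_j\le1$. Let $J\ge0$ be their number.

> **Algorithm 1 (Scout).** Flag impression $t$ if there are a level $j$ with $t>2^{-j}T$ and a point $x\in D$ with the following property. In the $(x,h_j)$-order on all candidates of impressions $1,\dots,t$, a candidate of $t$ is among the first $r_j$.
>
> Select impression $1$ and the first $M-1$ flagged impressions.

Fine levels start late and keep short lists, which avoids paying for early records. Coarse levels are cheap, so they can start earlier and keep longer lists. They limit the damage when a fine level fails. With $M\le T$, each round requires $O(n\log T)$ score evaluations.

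### 3.3 Two-Account Bidding

Suppose $M\le\rho T/4$. Put $\eta=1/\sqrt T$ and
$$\kappa=\rho-\frac{M+2\sqrt T/\rho+1}{T},$$
so that $\kappa\ge\rho/2$ for $T\ge T_0$.

> **Algorithm 2 (Bidder).** Start with $\mu_1=0$. In round $t$:
>
> 1. Let $b_t$ be the least maximizer of $W_t(b)(v_t-\mu_tb)$ over $\{b\in[0,1]:\mu_tb\le v_t\}$.
> 2. If the scout selects $t$, bid $1$ and draw $I_t\sim\mathrm{Bernoulli}(W_t(b_t))$ privately. Otherwise bid $b_t$ and let $I_t$ indicate a win.
> 3. Set $\mu_{t+1}=\max\{0,\ \mu_t+\eta(b_tI_t-\kappa)\}$.

The maximizer exists by upper semicontinuity. Steps 1 and 3 form the pacer, which is standard dual descent [2].

## 4 Theoretical Analysis

We first give the lower bound (Section 4.1) and show that it is attained (Section 4.2). We then examine the confidence gate (Section 4.3) and non-stationary gradients (Section 4.4). All statements are under the assumptions of Section 2.1.

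### 4.1 Regret Lower Bound

**Theorem 1 (Lower Bound).** *There is an i.i.d. instance with posted prices on which every bidder has regret at least $c(\sqrt T+R)$. This holds even if the bidder knows the distribution and sees each true gradient at the end of its round.*

Appendix A.1 proves the theorem and the following remark.

**Remark 1.** The construction for the second term gives regret at least $cR-1$, and it is robust in three ways.

1. For $p\le1/2$, its gradients are the log-loss gradients of a calibrated click model.
2. For $p=1$ and $n\ge2$, the distribution of $g_t$ can be made equal to the empirical distribution of $D$. A perfectly representative validation set therefore does not help.
3. A bidder allowed to spend $B+Z$ in expectation still has regret at least $cR-1-Z$.

For fixed $n$, regret $O(\sqrt T)$ is possible simply because $U\le n$. Theorem 1 shows that this cannot hold uniformly in $n$. When $d=3$ and $n=T$, the regret is $\Omega(T^{3/5})$. Thus the $\sqrt T$ rate of [1, Theorem 3], read as an $n$-independent guarantee against the hindsight optimum of $F$, is out of reach for every bidder.

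### 4.2 Regret Upper Bound and Budget Feasibility

For nonempty $S$, define
$$\mathrm{gap}_x(S)=\min_{t\in S}\|x-g_t\|^2-\min_{t\le T}\|x-g_t\|^2\in[0,4].$$

**Lemma 1 (Scouting Guarantee).** *Algorithm 1 selects a set $S$ of at most $M$ impressions. For an absolute constant $C_0$ and every $x\in D$,*
$$\mathbb E\,\mathrm{gap}_x(S)\le C_0\,(pM)^{-2/d}.$$

**Theorem 2 (Matching Upper Bound).** *With $M=\lceil\rho R/8\rceil$, Algorithm 2 never spends more than $B$, and its regret on every i.i.d. instance is at most $C(\sqrt T+R)$.*

The proofs are in Appendices A.2 and A.3. The rate balances the $M$ units of budget taken from clicks against a coverage loss of order $n(pM)^{-2/d}$.

For constant $p$, Theorems 1 and 2 show that regret $O(\sqrt T)$ is attainable exactly when $n=O(T^{1/2+1/d})$. Since the constants do not depend on $d$, the theorems also apply to large models. When $d\ge\log n$, the minimax regret is $\Theta(\sqrt T+n)$. In the worst case, no bidder then improves by more than a constant factor on the regret of a bidder that ignores coverage.

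### 4.3 The Confidence Gate

Algorithm 1 of [1] outputs a number $\Delta_t$. If the entropy of $v_t$ exceeds a threshold, $\Delta_t$ is a fixed exploration value. Otherwise it is the marginal gain computed from the candidate of smaller norm.

Call a bidder *gated* if its bid depends on the current candidates only through $\Delta_t$. The bid may depend arbitrarily on $v_t$, $W_t$, the past and the distribution. The threshold and exploration value may also depend on the past. This class includes every pacing rule applied to $\Delta_t$.

**Theorem 3 (Regret of Gated Bidders).** *There is a calibrated i.i.d. instance with $d=1$ and $p=1/4$ on which every gated bidder has regret at least $cn-2$.*

Appendix A.4 gives the instance. Algorithm 2 has regret $O(\sqrt T)$ on it. For $n=T$, the gate thus turns square-root regret into linear regret, whatever its hyperparameters.

### 4.4 Non-Stationary Gradients

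Now let only the pairs $(v_t,W_t)$ be i.i.d. The gradients form an arbitrary random sequence in $\mathbb B$. It is drawn before bidding starts and may depend on these pairs. Each $g_t$ is visible in round $t$.

**Theorem 4 (Arbitrary Visible Gradients).** *In this model the minimax regret is*
$$\Theta\big(\sqrt T+n^{(d+1)/(d+3)}\big).$$

Appendix A.5 proves both directions. In the hard instance, the gradients approach a flat validation set in thin layers and stop at an unknown time. Each layer makes the purchases from the previous layer useless.

## 5 Related Work

### 5.1 Budgeted Bidding and Online Submodular Selection

Dual descent gives $O(\sqrt T)$ regret for rewards that add over rounds [2]. The matching lower bound goes back to an example of Kleinberg reported by Arlotto and Gurvich [3, Lemma 1]. Our two $\sqrt T$ arguments adapt these works and are included only for completeness.

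Abdi et al. [4] show that $1-1/e$ is the optimal limiting ratio for the monotone submodular secretary problem, with hardness already for coverage functions. That result concerns arbitrary set systems and gives no rate in terms of $n$, $d$ or $p$. For gradient coverage in fixed dimension, with constant $p$ and $\mathrm{OPT}=\Omega(T)$, Theorem 2 gives a ratio tending to $1$. Theorem 1 shows that its worst-case additive loss cannot be improved. We know of no earlier regret lower bound that depends on the geometry of this objective.

### 5.2 Geometric Coresets and Online Facility Location

The trade-off of error $h^2$ against $h^{-d}$ pieces is classical offline. It comes from Dudley's approximation of convex sets [5] and underlies $\varepsilon$-kernels [6]. Lemma 1 achieves it with irrevocable choices and hidden labels. Its proof borrows Minty's parametrization of monotone relations [7], the sampling argument of Clarkson and Shor [8], and backwards analysis [9].

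Blum et al. [10] maintain planar $\varepsilon$-hulls in random order, with size within a logarithmic factor of the instance optimum. Their algorithm may delete stored points, which a buyer cannot do. Our scout for Theorem 4 is an analogue of their insertion-only rule. In online facility location [11], clients arrive and the algorithm chooses where to open facilities. Here the clients are known and the facilities arrive.

### 5.3 Gradient Estimation without Labels

For log loss, the candidate of smaller norm belongs to the label that the model considers more likely. The estimate of [1] is thus the hypothetical-label gradient of BADGE [12], combined with an entropy gate. Theorem 3 concerns its use for gradient coverage, and says nothing against BADGE in its own setting.

## 6 Conclusion

Under the assumptions of Section 2.1, bidding for gradient coverage adds $\Theta(n^{d/(d+2)}p^{-2/(d+2)})$ to the $\sqrt T$ minimax regret of ordinary pacing. Attaining this rate needs no labels, but it needs more information than the confidence gate keeps. With visible labels, arbitrary gradients cost exactly one more dimension.

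These are worst-case statements about the surrogate $F$, not about the accuracy of the retrained model. We have not optimized the constants, which are large, and we report no experiments. The cases $n>T$, sublinear budgets, and arbitrary gradients with hidden labels are not treated here.

## References

[1] Y. Liu, Z. Zheng, J. Rong, Y. Hu, F. Wu, G. Chen. Guiding the recommender: Information-aware auto-bidding for content promotion. arXiv:2601.20422, 2026.

[2] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71, 2023.

[3] A. Arlotto, I. Gurvich. Uniformly bounded regret in the multi-secretary problem. *Stochastic Systems* 9, 2019. arXiv:1710.07719.

[4] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[5] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.

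[6] P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *Journal of the ACM* 51, 2004.

[7] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 1962.

[8] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 1989.

[9] R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.

[10] A. Blum, V. Braverman, A. Kumar, H. Lang, L. F. Yang. Approximate convex hull of data streams. *ICALP*, 2018. arXiv:1712.04564.

[11] A. Meyerson. Online facility location. *FOCS*, 2001.

[12] J. T. Ash, C. Zhang, A. Krishnamurthy, J. Langford, A. Agarwal. Deep batch active learning by diverse, uncertain gradient lower bounds. *ICLR*, 2020.

## A Deferred Proofs

### A.1 Proof of Theorem 1

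We begin with a lemma shared by three of our constructions. A *filler* has value $1/2$, posted price $1/2$ and gradient $0$. The *surcharge* of an impression is its posted price minus its value. Let $\sigma(S)$ be the total surcharge of $S$. Let $U_0(S)$ be the coverage of $S$ together with one extra gradient at the origin.

**Lemma 2.** *Suppose that all prices are posted, all surcharges are nonnegative, and each impression is independently a filler with probability at least $1/2$. Let $Q$ be a set of at most $B-1/2$ non-fillers, chosen in hindsight. Then a bidder that wins $S$ has regret at least*
$$\mathbb E\big[\omega(U_0(Q)-U_0(S))+\sigma(S)-\sigma(Q)\big]-1 .$$

*Proof.* The bidder pays at least the posted prices, so
$$F(S)\le\omega U_0(S)+B-\sigma(S).\tag{2}$$
By Hoeffding's inequality, there are at least $T/4\ge2B$ fillers, except with probability $e^{-T/8}$. In that case, add to $Q$ as many fillers as the budget allows. At least one is added, and the total price exceeds $B-1/2$. The resulting set has objective at least $\omega U_0(Q)+B-1/2-\sigma(Q)$. The exceptional event costs at most $(\omega+1)Te^{-T/8}$, which is at most $1/2$ for $T\ge T_0$. ∎

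**Step 1: Sites.** Note that $pR=(pn)^{d/(d+2)}\in[1,pn]$. Put $m=\max\{1,\lfloor\rho pR/2\rfloor\}$. Then
$$\rho pR/4\le m\le pR,\qquad m\le pn,\qquad m\le B-1/2 .$$
Let $\delta=m^{-1/d}/4$, and consider the ball of radius $1/4$ centered at $e_1/2$. The $\delta$-balls around a maximal $\delta$-separated subset cover this ball, so that subset has at least $m$ points. Choose $m$ of them as *sites* $x_1,\dots,x_m$. They satisfy $\|x_i\|\ge1/4\ge\delta$ and
$$\langle x_i,x_k\rangle=\Big\|\frac{x_i+x_k}2\Big\|^2-\Big\|\frac{x_i-x_k}2\Big\|^2\ge0 .\tag{3}$$

Place all validation points at sites, with at least $\lfloor n/m\rfloor\ge n/(2m)$ at each. Put
$$\varepsilon=\min\{1/2,\ \omega(1-e^{-\lambda/16})/4\}.$$
Concavity gives $1-e^{-\lambda\delta^2}\ge(1-e^{-\lambda/16})m^{-2/d}$. Since $m^{(d+2)/d}\le pn$, we get
$$\omega\,\frac n{2m}\,\big(1-e^{-\lambda\delta^2}\big)\ge\frac{2\varepsilon}p .\tag{4}$$

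**Step 2: Impressions.** Each site has a *cheap* type with surcharge $0$ and a *dear* type with surcharge $\varepsilon$. Both have value $\min\{p,1/2\}$. With probability $p$ the true gradient is $x_i$, and we call the impression a *hit*. When $p\le1/2$, the other candidate is $-\frac p{1-p}x_i$.

Each of these $2m$ types has probability $1/(4pT)$. Their total probability is at most $1/2$, and all other impressions are fillers. A given round is therefore a cheap hit at site $i$ with probability $\alpha=1/(4T)$, and a dear hit at site $i$ with the same probability.

**Step 3: Comparison with hindsight.** Let $Q$ contain one hit from each site that has one, choosing a cheap hit whenever possible. For site $i$, define:

- $N_i$, the number of its dear impressions in $S$;
- $X_i$, the indicator that the stream has a hit at $i$ but $S$ has none;
- $Y_i$, the indicator that $Q$ uses a dear hit at $i$.

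By (3), the gradient of a non-hit is no closer to any site than the origin is. Hence every term of $U_0(Q)$ is at least the corresponding term of $U_0(S)$. If $X_i=1$, then the origin and all gradients of $S$ are at distance at least $\delta$ from $x_i$. Lemma 2 and (4) now give
$$\text{regret}\ge\sum_i\mathbb E\,\ell_i-1,\qquad \ell_i=\frac{2\varepsilon}pX_i+\varepsilon N_i-\varepsilon Y_i .$$
If $Y_i=1$, there is no cheap hit at $i$, and either $X_i=1$ or $N_i\ge1$. In all cases, therefore,
$$\ell_i\ge\frac\varepsilon pX_i+\varepsilon N_i\,\mathbf 1[\text{the stream has a cheap hit at }i].\tag{5}$$

**Step 4: The loss at one site.** Call the first $k=\lfloor T/2\rfloor$ rounds the first half. Let $y$ be the expected number of dear impressions of site $i$ bought in that half. Bids precede labels, so the expected number of dear hits bought there is $py$.

The second half is independent of everything in the first. It contains a cheap hit at $i$ with probability at least $1-e^{-1/8}>1/10$. The second term of (5) thus has mean at least $\varepsilon y/10$.

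The first half has a dear hit and no cheap hit at $i$ with probability at least
$$k\alpha(1-2\alpha)^{k-1}\ge\tfrac1{12}\cdot\tfrac34=\tfrac1{16}.$$
The second half has no hit at $i$ with probability at least $1/2$. It follows that $\mathbb EX_i\ge\frac12(\frac1{16}-py)_+$, and so
$$\mathbb E\,\ell_i\ge\frac\varepsilon{10p}\Big[\big(\tfrac1{16}-py\big)_++py\Big]\ge\frac\varepsilon{160p}.$$
Summing over sites, the regret is at least $\varepsilon\rho R/640-1$.

**Step 5: The term $\sqrt T$.** In a second instance, all gradients are $0$ and all prices are $1$. The value is $1$ with probability $\rho$, is $1/2$ with probability $T^{-1/2}$, and is $0$ otherwise. The hindsight optimum takes the $\lfloor B\rfloor$ largest values.

Let $A_1,A_2$ count the values $1$ in the two halves, and let $Z_1,Z_2$ count the values $1/2$. By Chebyshev's inequality, the event
$$G=\big\{|A_1-\rho T/2|\le\sqrt T,\ \ \sqrt T/4\le Z_1\le\sqrt T\big\}$$
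has probability at least $1/2$. Suppose $G$ holds and the bidder buys $N$ impressions of value $1/2$ in the first half.

- If $A_2\ge\rho T/2+\sqrt T$, the values $1$ fill the budget, and the bidder loses at least $N/2$.
- If $A_2+Z_2\le\rho T/2-3\sqrt T$, all positive values fit in the budget, and the bidder loses at least $(Z_1-N)/2$.

These two events are disjoint and independent of the first half. By the central limit theorem, each has probability at least some $\gamma(\rho)>0$ for $T\ge T_0$. The loss is never negative, so the regret is at least $\gamma(\rho)\sqrt T/16$.

Choosing the instance with the larger of the two bounds proves the theorem. ∎

*Proof of Remark 1.* (1) A model with prediction $v$ and logit gradient $\phi$ has log-loss gradient $(v-y)\phi$ on label $y$. Take $y\sim\mathrm{Bernoulli}(v)$. The site types arise from $v=p$ and $\phi=-x_i/(1-p)$, and fillers arise from $\phi=0$.

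(2) Put $w=\lfloor n/(2m)\rfloor\ge n/(4m)$ validation points at each site and the rest at the origin. Halve $\varepsilon$, so that (4) holds with $w$ in place of $n/(2m)$. At each site add a third type with gradient $x_i$, value $1/2$, surcharge $2\varepsilon$ and probability $w/n-1/(2T)$. Fillers keep probability at least $1/2$, and $g_t$ now has the empirical distribution of $D$.

Let $Q$ take a cheapest available impression at each site. A site where only the third type appears contributes at least $0$ in Lemma 2. At any other site, define $\ell_i$ from the first two types as before. When $X_i=1$, the bidder loses at least $2\varepsilon$, either in coverage or by buying the third type. The site therefore contributes at least $\ell_i$, and Step 4 applies.

(3) The bidder's budget is used only in (2), and only in expectation. ∎

### A.2 Proof of Lemma 1

Let $\mathcal P$ be a finite family of points of $\mathbb B$ with distinct tags, and fix $0<h\le1$. A member of $\mathcal P$ is an *$r$-leader* if it is among the first $r$ in the $(x,h)$-order for some $x\in\mathbb B$.

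**Lemma 3.** *There are at most $er(360/h)^d$ $r$-leaders.*

*Proof.* A ball of radius $a$ contains at most $(3(1+a/h))^d$ grid points. Indeed, the grid cubes centered at these points have volume $(2h/\sqrt d)^d$ each and lie in a ball of radius $a+h$. The claim follows from $\mathrm{vol}(\mathbb B)\le(2\pi e/d)^{d/2}$ and $\sqrt{\pi e/2}<3$.

First let $r=1$. For each leader $z$, choose a witness $x$ for which it comes first, and assign to $z$ the pair $(q(x),q(z))$. This assignment is injective. If leaders $z,z'$ with witnesses $x,x'$ received the same pair, then (1) would give
$$s^h_x(z)-s^h_x(z')=s^h_{x'}(z)-s^h_{x'}(z'),$$
and the two witnesses would rank $z,z'$ in the same way.

For any two leaders with their witnesses, the error bound $2h^2$ gives
$$\|x-z\|^2\le\|x-z'\|^2+4h^2,\qquad \|x'-z'\|^2\le\|x'-z\|^2+4h^2 .$$
Adding these yields $-2\langle x-x',z-z'\rangle\le8h^2$. Suppose also that $q(x)+q(z)=q(x')+q(z')$. Then $\|(x-x')+(z-z')\|\le4h$, and hence
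$$\|x-x'\|^2+\|z-z'\|^2\le16h^2+8h^2 .$$
In particular, $\|q(x)-q(x')\|\le7h$.

The sum $q(x)+q(z)$ is a grid point of norm at most $2+2h$, so it takes at most $(15/h)^d$ values. For each value of the sum, $q(x)$ takes at most $24^d$ values. There are thus at most $(360/h)^d$ $1$-leaders.

For $r\ge2$, keep each point independently with probability $1/r$. An $r$-leader becomes a $1$-leader of the sample with probability at least $\frac1r(1-\frac1r)^{r-1}\ge\frac1{er}$. Applying the case $r=1$ to the sample and taking expectations proves the lemma. ∎

**Step 1: Few impressions are flagged.** Let $f_t$ indicate that $t$ is flagged. Let $\mathcal G_t$ be generated by the unordered set of the first $t$ tagged types and the ordered sequence of the later ones.

Given $\mathcal G_t$, impression $t$ is uniform among the first $t$. It is flagged only if it owns an $r_j$-leader for some level $j$ with $t>2^{-j}T$. By Lemma 3,
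$$\Pr[f_t=1\mid\mathcal G_t]\le a_t:=\frac1t\sum_{j\le J:\ t>2^{-j}T}e\,r_j\,(360/h_j)^d .$$
We have $r_j\le3j/p$ and $\sum_{2^{-j}T<t\le T}1/t\le j+1$. Since $\sum_{j\ge1}j(j+1)2^{-j/4}<418$, it follows that
$$\sum_ta_t\le\frac{3e}p\cdot\frac{pM}{14000}\cdot418\le\frac M4 .$$
The indicators $f_{t+1},\dots,f_T$ are $\mathcal G_t$-measurable. Conditioning successively on $\mathcal G_1,\mathcal G_2,\dots$ gives $\mathbb E\exp(\sum_tf_t)\le\exp((e-1)M/4)$. By Markov's inequality,
$$\Pr\Big[\sum_tf_t\ge M\Big]\le e^{-M/2}.\tag{6}$$

**Step 2: The flagged impressions cover well.** Let $S^+$ consist of impression $1$ and all flagged impressions. Fix $x\in D$ and a level $j$. Sort the candidates of the whole stream in the $(x,h_j)$-order, and let $\zeta$ be the first true one. Then
$$\|x-\zeta\|^2\le\min_{t\le T}\|x-g_t\|^2+4h_j^2 .$$

Say that level $j$ *fails* if $\zeta$ has rank greater than $r_j$, or if it arrives in a round $t\le2^{-j}T$. Otherwise its impression is flagged, because its rank on arrival is at most its final rank. In that case $\mathrm{gap}_x(S^+)\le4h_j^2$.

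Any $r_j$ candidates belong to at least $r_j/2$ impressions, and labels are independent given the tagged types. The first kind of failure thus has probability at most $(1-p)^{r_j/2}\le2^{-j}$. By exchangeability, the arrival round of $\zeta$ is uniform, so the second kind also has probability at most $2^{-j}$.

Let $j^*$ be the first level that does not fail, with $j^*=J+1$ if there is none. Since $h_{J+1}>1$, we always have $\mathrm{gap}_x(S^+)\le4h_{j^*}^2$. Also $\Pr[j^*=j]\le2^{2-j}$, because for $j\ge2$ this event requires level $j-1$ to fail. Therefore
$$\mathbb E\,\mathrm{gap}_x(S^+)\le16h_0^2\sum_{j\ge1}2^{-j/2}\le39h_0^2 .$$

**Step 3: The cap.** By (6), $S=S^+$ except with probability
$$e^{-M/2}\le3M^{-2}\le3(pM)^{-2/d}.$$
The gap is at most $4$, and $h_0^2\le(360\cdot14000)^2(pM)^{-2/d}$. This proves Lemma 1. ∎

### A.3 Proof of Theorem 2

Let $V^*\le T$ be the supremum of $\mathbb EV$ over clairvoyant bidders.

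**Lemma 4.** *Suppose the pairs $(v_t,W_t)$ are i.i.d. Run Algorithm 2 with any scout that selects impression $1$ and at most $M\le\rho T/4$ impressions in total. Then the bidder spends at most $B$. If $S'$ is the scout's set, the regret is at most*
$$O(M+\sqrt T)+\omega\lambda\sum_{x\in D}\mathbb E\,\mathrm{gap}_x(S').$$

*Proof.* Write $z_t=b_tI_t\in[0,1]$. If $\mu_t\ge1/\kappa$, then $z_t\le v_t/\mu_t\le\kappa$, and the multiplier does not increase. Thus $\mu_t\le1/\kappa+\eta$ for all $t$, and
$$\sum_t(z_t-\kappa)\le\mu_{T+1}/\eta\le2\sqrt T/\rho+1 .$$
This gives $\sum_tz_t\le B-M$. The scout spends at most $M$, so the budget holds.

Define $\psi(\mu)=\mathbb E\sup_{b\in[0,1]}W_t(b)(v_t-\mu b)\ge0$. For $\mu\ge0$, a clairvoyant's expected value in a round, minus $\mu$ times its expected payment, is at most $\psi(\mu)$. Hence $V^*\le T\psi(\mu)+\mu B$. Since $\kappa\le\rho$,
$$\psi(\mu)+\mu\kappa\ge\frac\kappa\rho\cdot\frac{V^*}T\qquad\text{for all }\mu\ge0 .$$

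Whether it is real or simulated, $I_t$ is a fresh $\mathrm{Bernoulli}(W_t(b_t))$ variable. The law of the pacer therefore does not depend on the scout, and $\mu_t$ is independent of $(v_t,W_t)$. Bids with $\mu_tb>v_t$ have nonpositive surplus, so $b_t$ attains the supremum in $\psi(\mu_t)$. It follows that
$$\mathbb E[v_tI_t]=\mathbb E[\psi(\mu_t)+\mu_t\kappa]+\mathbb E[\mu_t(z_t-\kappa)].$$
Summing $\mu_{t+1}^2\le\mu_t^2+2\eta\mu_t(z_t-\kappa)+\eta^2$ gives $\sum_t\mu_t(z_t-\kappa)\ge-\sqrt T/2$. Because $W_t(1)=1$, the won set $S$ contains $S'$ and every round with $I_t=1$. Consequently
$$\mathbb EV(S)\ge\frac\kappa\rho V^*-\frac{\sqrt T}2\ge V^*-O(M+\sqrt T).$$

Finally, $\mathrm{OPT}\le\omega\,\mathbb EU(\{1,\dots,T\})+V^*$. The map $a\mapsto e^{-\lambda a}$ is $\lambda$-Lipschitz on $[0,\infty)$, so
$$U(\{1,\dots,T\})-U(S)\le\lambda\sum_{x\in D}\mathrm{gap}_x(S').$$
Combining these bounds proves the lemma. ∎

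Now take $M=\lceil\rho R/8\rceil$, which is at most $\rho T/4$. Since $pR=(pn)^{d/(d+2)}$,
$$n(pM)^{-2/d}\le(8/\rho)^2\,n\,(pR)^{-2/d}=(8/\rho)^2R .$$
Lemmas 1 and 4 give regret $O(\sqrt T+R)$. ∎

### A.4 Proof of Theorem 3

Place all validation points at $1/7\in\mathbb R$. An impression is a filler with probability $1/2$. Otherwise it has value $1/4$, posted price $1/2$, click probability $1/4$, and one of two types.

| Type | Probability | Gradient if clicked | Gradient if not clicked |
|---|---|---|---|
| signal | $1/T$ | $1/7$ | $-1/21$ |
| decoy | $1/2-1/T$ | $-1$ | $1/3$ |

Both rows have the form $(1/4-y)\phi$, so the model is calibrated. The smaller candidates, $-1/21$ and $1/3$, are both at distance $4/21$ from $1/7$. After any history, the two types therefore produce the same $\Delta_t$, on either side of the entropy threshold. A gated bidder cannot distinguish them.

Call a clicked signal a hit. Let $N$ be the expected number of non-fillers bought. Given the past, a non-filler is a hit with probability $1/(2T)$, independently of the bid. Hence $S$ contains a hit with probability at most $N/(2T)$. The stream contains a hit with probability at least $1-e^{-1/4}>1/5$.

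No gradient of a non-hit is closer to $1/7$ than the origin is. Thus $U_0$ equals $n$ on sets with a hit and $ne^{-\lambda/49}$ on all other sets. Let $Q$ be a single hit if one exists, and empty otherwise. By Lemma 2, the regret is at least
$$\omega n\big(1-e^{-\lambda/49}\big)\Big(\frac15-\frac N{2T}\Big)_++\frac N4-\frac54 .$$
If $N\ge T/5$, the second term is at least $n/20$. Otherwise the first term is at least $\omega n(1-e^{-\lambda/49})/10$. ∎

### A.5 Proof of Theorem 4

Write $R'=n^{(d+1)/(d+3)}$.

**Step 1: A scout for arbitrary sequences.** Fix a tolerance $H>0$ and select impression $1$. Afterwards, select $t$ if some $x\in D$ satisfies
$$\|x-g_t\|^2+H^2<\|x-g_s\|^2\quad\text{for every previously selected }s .$$
The final gap is at most $H^2$ for every $x\in D$. We claim that at most $1+(30/H)^{d+1}$ impressions are selected.

If $H\ge2$, only the first is selected. Otherwise, let $\Phi$ be the integral over $2\mathbb B$ of the distance to the selected gradients. After the first selection, $\Phi\le3\cdot2^d\,\mathrm{vol}(\mathbb B)$.

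Consider a later selected gradient $z$ with witness $x$, and put $r=\|x-z\|$. Let
$$\mathcal C=\{z+\theta(x-z)+\xi:\ 1/4\le\theta\le1/2,\ \|\xi\|\le H/8\}\subset2\mathbb B .$$
Take any earlier selected gradient $z'$ and put $a=\|z-z'\|$. The function $\varphi(y)=\|y-z'\|^2-\|y-z\|^2$ is affine, with a gradient of norm $2a$. It satisfies $\varphi(x)>H^2$ and $\varphi(z)=a^2$. For $y\in\mathcal C$, therefore,
$$\varphi(y)\ge\frac{H^2}4+\frac{a^2}2-\frac{Ha}4\ge\frac{H^2}5 .$$
On $\mathcal C$ we also have $\|y-z\|\le r/2+H/8$. Selecting $z$ thus reduces the distance at each $y\in\mathcal C$ by at least
$$\sqrt{\|y-z\|^2+H^2/5}-\|y-z\|\ge\frac{H^2}{5(r+H)} .$$

The set $\mathcal C$ contains $1+\lfloor r/H\rfloor\ge(r+H)/(2H)$ balls of radius $H/8$ with disjoint interiors. Hence $\Phi$ drops by at least $\frac H{10}(H/8)^d\,\mathrm{vol}(\mathbb B)$. This can happen at most $(30/H)(16/H)^d$ times, which proves the claim.

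Take $M=1+\lceil\rho R'/8\rceil\le\rho T/4$ and $H=30(M-1)^{-1/(d+1)}$. The scout selects at most $M$ impressions, and $nH^2\le7200R'/\rho$. Lemma 4 gives regret $O(\sqrt T+R')$.

**Step 2: Layers.** The bound $\Omega(\sqrt T)$ follows from Step 5 of Appendix A.1. For the other term, put
$$u=n^{1/(d+3)},\qquad K=2\lceil u^2\rceil,\qquad m=\max\{1,\lfloor\rho u^{d-1}/2\rfloor\}.$$
Then $2u^2\le K\le4u^2$ and $\rho u^{d-1}/4\le m\le u^{d-1}$. For $T\ge T_0$ we also have
$$m\le B-1/2,\qquad \rho R'/2\le mK\le T/4,\qquad n/m\ge K^2/16 .$$

In the hyperplane whose first coordinate is $1/2$, choose $m$ sites $x_i$ within distance $1/2$ of $e_1/2$ and at mutual distance at least $1/(2u)$. They exist by the volume argument of Appendix A.1. For $d=1$ there is a single site. Place all validation points at sites, with at least $n/(2m)$ at each. For $1\le\ell\le K$, *layer* $\ell$ consists of the points
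$$z_{i,\ell}=x_i-a_\ell e_1\in\mathbb B,\qquad a_\ell=\sqrt{\frac{K-\ell}{4K}},\qquad 1\le i\le m .$$

Put $\varepsilon=\min\{1/2,\ \omega\lambda e^{-\lambda/4}/128\}$. With equal probabilities, an impression is a filler or is *dear*, meaning that it has value $1/2$ and surcharge $\varepsilon$. Draw $\tau$ uniformly from $\{1,\dots,K\}$, independently of the prices. The first $m\tau$ dear impressions carry layers $1,\dots,\tau$ in order. All other gradients are $0$.

**Step 3: The loss.** Except with probability $e^{-T/8}$, there are at least $T/4\ge mK$ dear impressions. Condition on such a price sequence, and let $Q$ be layer $\tau$. On the exceptional event take $Q=\emptyset$, which lowers the final bound by at most $1$ for $T\ge T_0$.

No gradient in the stream is closer to $x_i$ than $z_{i,\tau}$. Suppose $S$ omits $z_{i,\tau}$. Then the squared distance from $x_i$ to the origin, and to every gradient of $S$, is at least $a_\tau^2+1/(4K)$. This quantity is at most $1/4$, so the loss in $\omega U_0$ at site $i$ is at least
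$$\omega\cdot\frac n{2m}\cdot\frac{\lambda e^{-\lambda/4}}{4K}\ge\varepsilon K .$$
Let $N_\ell$ be the number of purchases from layer $\ell$. The expression inside the expectation in Lemma 2 is then at least
$$\varepsilon K(m-N_\tau)+\varepsilon\sum_{\ell\le\tau}N_\ell-\varepsilon m=\varepsilon(K-1)(m-N_\tau)+\varepsilon\sum_{\ell<\tau}N_\ell .$$

Up to the end of layer $\ell$, the bidder sees the same input for every $\tau\ge\ell$. So $N_\ell$ has the same conditional mean $y_\ell\in[0,m]$ for all these values of $\tau$. For $\ell\le K/2$ we have $\Pr[\tau>\ell]\ge1/2$. The expected loss is therefore at least
$$\sum_{\ell\le K/2}\Big[\varepsilon\,\frac{K-1}K\,(m-y_\ell)+\frac{\varepsilon y_\ell}2\Big]\ge\frac{\varepsilon mK}4\ge\frac{\varepsilon\rho R'}8 .$$
Every bidder thus has regret at least $\varepsilon\rho R'/8-2$. Together with the bound $\Omega(\sqrt T)$, this completes the proof. ∎
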